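\documentclass[a4paper,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,xspace,cite}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bx}{\pmb{x}}
\newcommand{\bz}{\pmb{z}}
\newcommand{\bc}{\pmb{c}}
\newcommand{\bu}{\pmb{u}}
\newcommand{\bw}{\pmb{w}}
\newcommand{\bb}{\pmb{b}}
\newcommand{\bs}{\pmb{s}}
\newcommand{\bH}{\pmb{H}}
\newcommand{\tu}{\tilde{\pmb{u}}}
\newcommand{\tw}{\tilde{\pmb{w}}}
\newcommand{\selection}{\textsc{Selection}\xspace}
\newcommand{\tsp}{\textsc{TSP}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Random Min-Max Instances with Near-Linearly Many Scenarios and a Large Cost Range Are Hard for Exact Solvers, Assuming LWE}
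\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithms for min-max robust combinatorial optimization are usually tested on costs drawn independently and uniformly from $\{0,\ldots,C\}$. These instances are regarded as easy, and harder ones have been sought by experiment. This leaves open whether random instances are easy in a provable sense, and whether one generator can be hard for all exact solvers across different underlying problems.

We consider any problem whose solutions consist of $p$ out of polynomially many items and which has at least $\exp(p^{1-o(1)})$ solutions. Let there be $N=p^{1+o(1)}$ scenarios, and let $C\ge p^{1+\gamma}$ for a constant $\gamma>0$. Under the Learning With Errors (LWE) assumption, we show that a polynomial-time algorithm that never returns a wrong answer can determine the optimal value, even up to an additive error $Cp^{-\gamma}$, only on a negligible fraction of the uniform instances. Examples are \selection with $n=2p$ items and $n$ scenarios, and the \textsc{Traveling Salesman} problem with one scenario per node. The proof constructs instances that look uniform after a tiny perturbation, but whose optimal value avoids a periodic set of intervals. The result is asymptotic. It does not cover a constant cost range, or heuristics that may return wrong answers.
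\end{abstract}

\section{Introduction}

Let $\X\subseteq\{0,1\}^n$ be the feasible set of a combinatorial problem, and let $\bc^1,\ldots,\bc^N\in\R^n_+$ be cost scenarios. The min-max robust problem asks for
\[ \OPT=\min_{\bx\in\X}\ \max_{i=1,\ldots,N}\ \bc^i\bx . \]
Its worst-case complexity has been studied in detail, see \cite{KY97,KZ16}. Computational studies, on the other hand, mostly draw each cost coefficient independently and uniformly from $\{0,\ldots,C\}$. We call the result a \emph{uniform instance}.

Goerigk and Maher \cite{GM20} observed that mixed-integer programming solvers cope well with uniform instances, and pointed out that no theory of their difficulty was available. They regarded instances that defeat all algorithms as out of reach. Instead, they proposed a generator that modifies a uniform instance so as to increase $\OPT$, and which needs no assumptions on $\X$. They tested it on \selection, where $p=n/2$ items are chosen under $N=n$ scenarios, and on the \textsc{Traveling Salesman} problem (\tsp) with one scenario per node. Further generators are given in \cite{GK24}, and a general search for hard instances is described in \cite{FKT26}. In these papers, hardness is measured by running particular solvers.

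Some theory exists when there are far fewer constraints than variables. Random knapsack problems, and random binary programs with a fixed number of constraints, can typically be solved in polynomial time \cite{BV04,DDM21,BDM23}. In the other direction, and building on Ajtai \cite{Ajt96}, Vafa and Vaikuntanathan \cite{VV25} reduce worst-case lattice problems to finding a sign vector of very small discrepancy for a random matrix. They need the number of variables to be a large power of the number of constraints, and the constraints to be two-sided. They list proportional dimensions and one-sided constraints as open problems. The benchmarks of \cite{GM20} have both of these features. Del Pia \cite{DP26} obtains binary programs that are hard on average under a lattice assumption, for a distribution designed for this purpose.

The aim of this paper is to settle the difficulty of uniform instances, with a sufficiently large cost range, when the number of scenarios is comparable to the number $p$ of items in a solution. We assume that $n$ is polynomial in $p$, that $|\X|\ge\exp(p^{1-o(1)})$, that $N=p^{1+o(1)}$, and that $C\ge p^{1+\gamma}$ for a constant $\gamma>0$. We find that, under the Learning With Errors (LWE) assumption \cite{Reg09}, every exact solver needs superpolynomial time on all but a negligible fraction of the uniform instances. This remains true if the solver may stop at an absolute gap of $Cp^{-\gamma}$. No further structure of $\X$ is used. The result concerns algorithms that may give up but are never wrong, which is the errorless model of average-case complexity \cite{BT06}. This is the right model for a solver with a time limit, but it is narrower than the search model of \cite{VV25}.

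The overall strategy is known as quiet planting \cite{KZ09}. Bandeira, Kunisky and Wein \cite{BKW20} use it to show that certain bounds are hard to certify, based on a conjecture about low-degree polynomials; see \cite{Ven22} for certificates of discrepancy. Our construction uses the noisy low-rank matrices of \cite{GKPV10}, and its hidden periodic structure is related to continuous LWE \cite{BRST21}. The new point is that no particular solution is planted. A small fraction of \emph{all} solutions is given costs on a common grid, and we prove that this fraction then contains an unusually good solution.

We describe the construction and state the results in Section~\ref{sec:model}. Section~\ref{sec:tools} develops tools for counting good solutions. These are used to analyze the construction in Section~\ref{sec:gap}, before we give the reduction in Section~\ref{sec:red}. Section~\ref{sec:concl} discusses what remains open.

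\section{A Model for Hiding Solutions in Random Instances}\label{sec:model}

Vectors and matrices are set in bold, $[n]=\{1,\ldots,n\}$, and logarithms are natural. Asymptotic notation refers to $p\to\infty$, and inequalities are claimed for sufficiently large $p$. A quantity is \emph{negligible} if it is $p^{-\omega(1)}$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with negligible probability.

\begin{assumption}\label{as:size}
For each large $p$ we are given a set $\X\subseteq\{0,1\}^n$ whose members have exactly $p$ ones, and a number of scenarios $N$, such that
\[ n\le p^{O(1)},\qquad \log|\X|\ge p^{1-o(1)},\qquad p^{1-o(1)}\le N\le p^{1+o(1)} . \]
\end{assumption}

Both settings of \cite{GM20} are of this form. So are \textsc{Assignment} in complete bipartite graphs and \textsc{Spanning Tree} in complete graphs, with a number of scenarios proportional to the number of nodes.

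\begin{assumption}[LWE]\label{as:lwe}
For every constant $a\ge1$ there are an efficiently computable prime $q=q(d)$ with $d^a\le q\le d^{O(1)}$ and an efficiently samplable distribution on integers of absolute value at most $q/d^a$, with the following property. Let $n\le d^{O(1)}$, let $\bH\in\Z_q^{d\times n}$, $\bb\in\Z_q^d$ and $\pmb{m}\in\Z_q^n$ be uniform, and let $\pmb{e}\in\Z^n$ have independent entries from this distribution. Then no randomized polynomial-time algorithm distinguishes $(\bH,\bb\bH+\pmb{e})$ from $(\bH,\pmb{m})$ with advantage non-negligible in $d$.
\end{assumption}

By Regev's theorem \cite{Reg09}, Assumption~\ref{as:lwe} holds unless there are polynomial-time quantum algorithms that approximate the lattice problems GapSVP and SIVP within a polynomial factor in the worst case. Our main result is the following.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:size} and~\ref{as:lwe} hold, let $\gamma>0$ be constant, and let $C\ge p^{1+\gamma}$ be an integer. Suppose that $n$, $N$, $C$ and a description of $\X$ can be computed in time $p^{O(1)}$. Let $\mathcal{A}$ be a randomized algorithm with running time $p^{O(1)}$ that, on every cost matrix in $\{0,\ldots,C\}^{N\times n}$, either gives up or returns a number $v$ with
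\[ |v-\OPT|\le Cp^{-\gamma}. \]
Then $\mathcal{A}$ gives up w.o.p.\ on a uniform instance.
\end{theorem}

An exact solver with a polynomial time limit is such an algorithm. So is any polynomial-time heuristic combined with any polynomial-time lower bound, if we give up whenever the two values differ by more than $Cp^{-\gamma}$.

The proof uses a second generator, which does not depend on $\X$. Fix a constant $0<\varepsilon\le1/20$, put
\[ r=2\lceil p^{\varepsilon}\rceil,\qquad d=r^2,\qquad Q=r^6,\qquad \delta=r^{-3}, \]
and let $q$ be a prime with $3n\le q\le p^{O(1)}$. Draw $\bH\in\Z_q^{d\times n}$ and $\phi\in\Z_q$ uniformly. For each $i\in[N]$, draw $\bu^i\in\{0,\ldots,Q-1\}^n$ and $\bb^i\in\Z_q^d$ uniformly, with all choices independent, and set
\begin{equation}\label{eq:gen}
\bc^i=\bu^i+\bw^i,\qquad \bw^i=\frac1q\Big((\bb^i\bH+\phi\pmb{1})\bmod q\Big)\in[0,1)^n. \tag{GEN}
\end{equation}
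We call $\bu^i$ the \emph{coarse part} and $\bw^i$ the \emph{fine part} of scenario $i$. The matrix $\bH$ divides the solutions into classes $\X_{\bs}=\{\bx\in\X:\bH\bx=\bs\}$ for $\bs\in\Z_q^d$. With $\Gamma=p\phi/q+\Z$, we have
\begin{equation}\label{eq:grid}
\bc^i\bx\in\Gamma+\bb^i\bs/q\qquad\forall\bx\in\X_{\bs},\ i\in[N].
\end{equation}
Solutions in $\X_{\pmb0}$ thus use the same grid $\Gamma$ in all scenarios. For any other class, the grid is shifted at random from one scenario to the next.

A small example shows why a common grid helps. Suppose that the cost of a solution in one scenario is uniform either on $\{1,2,3,4\}$ or on the interval $[1/2,9/2]$. The means agree, but the probabilities of staying within a bound $t$ do not:
\begin{center}
\begin{tabular}{l|rrr}
$t$ & 1 & 2 & 3\\ \hline
on the grid & 2/8 & 4/8 & 6/8\\
off the grid & 1/8 & 3/8 & 5/8
\end{tabular}
\end{center}
If $t$ is a grid point, the grid acts as if the bound were $t+1/2$. For $t=2$ and 40 scenarios, this is an advantage of $(4/3)^{40}\approx10^5$. In \eqref{eq:gen}, the advantage is so large that it outweighs the fact that $\X_{\pmb0}$ contains only about a $q^{-d}$ fraction of the solutions. Whenever some solution nearly reaches a grid point $t$, a solution in $\X_{\pmb0}$ reaches it.

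\begin{theorem}\label{th:gap}
Under Assumption~\ref{as:size}, an instance drawn from \eqref{eq:gen} satisfies w.o.p.
\[ \OPT\notin(t,t+\delta]\qquad\forall t\in\Gamma . \]
\end{theorem}

Theorem~\ref{th:gap} needs no complexity assumption. The difficulty in proving it is that the example only compares expected numbers of solutions, which can be far from the typical numbers. For general $\X$ we do not know the typical value of $\OPT$ either. We therefore compare numbers of solutions within one and the same instance.

\section{Counting Good Solutions}\label{sec:tools}

After fixing some notation, we develop the following tools:
\begin{itemize}
\item Range of the optimal value (Section~\ref{sec:range}): rough bounds on $\OPT$.
\item Monotonicity (Section~\ref{sec:mono}): an inequality that turns a comparison of probabilities for one solution into a comparison of counts.
\item Distances (Section~\ref{sec:dist}): two random good solutions are far apart.
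\item Adding a scenario (Section~\ref{sec:add}): the fraction of good solutions that survive a new scenario is a smooth function of the bound.
\end{itemize}
All estimates are uniform in the measures, bounds and subsets of $\X$ that occur. We can therefore take union bounds over polynomially many applications.

\subsection{Setup}

Let $\bar w=(q-1)/(2q)$, and write $\tu=\bu-\frac{Q-1}2\pmb1$ and $\tw=\bw-\bar w\pmb1$. Put
\[ \mu=p\Big(\frac{Q-1}{2}+\bar w\Big),\qquad\sigma=Q\sqrt p,\qquad K=\frac{p}{\sigma\sqrt r}. \]
Then $\bc\bx=\mu+\tu\bx+\tw\bx$ for $\bx\in\X$. As $\varepsilon\le1/20$, we have $\sigma=O(p^{0.8})$ and $K=\Omega(r^{3.5})$, so that $d\log q=o(K)$. Any factor $p^{o(1)}$ is eventually smaller than any fixed positive power of $r$.

Call $\bH$ \emph{good} if any $d/2$ of its columns are linearly independent. This fails with probability at most $(n/q)^{d/2}$, which is negligible. In this section, a good $\bH$ and any $\phi$ are fixed. A scenario is \emph{structured} if it is drawn as in \eqref{eq:gen}. It is \emph{free} if $q\bw$ is instead uniform on $\{0,\ldots,q-1\}^n$. In both cases, any $d/2$ entries of $\tw$ are independent, symmetric and bounded by $1/2$, and their joint law is the same. For $\bz\in\{0,\pm1\}^n$ and even $m\le d/2$, Khintchine's inequality gives
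\begin{equation}\label{eq:mom}
\E(\tw\bz)^m\le\big(m\|\bz\|_2^2/4\big)^{m/2}.
\end{equation}
With $m=d/2$ we obtain
\begin{equation}\label{eq:tail}
\Pr\big(|\tw\bz|>r\|\bz\|_2\big)\le8^{-r^2/4}\le e^{-r^2/2}.
\end{equation}

We use this in two ways. First, the fine parts of up to $N$ independent scenarios are \emph{balanced} if, for every $\bz\in\{0,\pm1\}^n$ with at most $2p$ nonzero entries, at most $N/100$ of them have $|\tw^i\bz|>r\|\bz\|_2$. This fails with probability at most $(2n+1)^{2p}2^Ne^{-r^2N/200}$, which is negligible. Second, $\bw$ is \emph{typical} for a probability measure $\nu$ on $\X$ if $\nu(|\tw\bx|>r\sqrt p)\le e^{-r}$. For fixed $\nu$, this fails with probability at most $e^{-r^2/4}$.

Let $\dist(\bx,\bx')$ be the number of items that are in $\bx$ but not in $\bx'$. We call $\nu$ \emph{$h$-spread} if two independent samples from $\nu$ have distance at most $h$ with probability at most $e^{-r}$.

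\subsection{Range of the Optimal Value}\label{sec:range}

We first show that a new scenario cannot be expensive for almost all solutions of a spread measure. Estimates of this kind go back to Talagrand \cite{Tal99}. We use two of his inequalities, in which $c>0$ is an absolute constant.
\begin{itemize}
\item Minoration for random signs \cite[Chapter~5]{Tal14}: if $M$ vectors in $[-1,1]^n$ have pairwise Euclidean distances at least $\alpha$, then their largest inner product with a uniform sign vector has expectation at least $c\min\{\alpha\sqrt{\log M},\alpha^2\}$.
\item Convex concentration \cite{Tal95}: a convex $L$-Lipschitz function of independent variables, each in an interval of length $Q$, deviates from its mean by more than $yLQ$ with probability $O(e^{-cy^2})$.
\end{itemize}

\begin{lemma}\label{le:low}
Let $h=p^{1-o(1)}$ and $\log p\le L\le p^{o(1)}$. There is $D$ with $1\le D\le p^{o(1)}$ such that every $h$-spread measure $\nu$ satisfies $\nu(\tu\bx\le-L\sigma)\ge e^{-D}$ w.o.p.\ over $\bu$.
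\end{lemma}
\begin{proof}
Let $M=\lceil\exp(AL^2p/h)\rceil$ for a large constant $A$, so that $\log M=p^{o(1)}$. Draw $\bx^1,\ldots,\bx^M$ independently from $\nu$. With probability at least $1-M^2e^{-r}$, their pairwise Euclidean distances are at least $\sqrt{2h}$. Fix such a sample. Each $\tilde u_k$ is a uniform sign times an independent variable of mean $Q/4$. By Jensen's inequality and minoration,
\[ \E\max_{j\in[M]}(-\tu\bx^j)\ge\frac{cQ}{4}\sqrt{2h\log M}\ge2L\sigma . \]
The maximum is convex and $\sqrt p$-Lipschitz in $\bu$. Hence w.o.p.\ some sample has $\tu\bx^j\le-L\sigma$. On the other hand, if $\bu$ is such that $\nu(\tu\bx\le-L\sigma)<1/(2M)$, then no sample has this property with probability at least $1/2$. Such $\bu$ therefore have negligible probability, and we take $D=\log(2M)$.
\end{proof}

\begin{lemma}\label{le:range}
There are $\lambda$ and $\kappa\ge2$ with $\log p\le\lambda\le p^{o(1)}$ and $\kappa^2=o(\log p)$ such that $N$ structured scenarios satisfy $\mu-\lambda\sigma\le\OPT\le\mu+\kappa\sigma$ w.o.p.
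\end{lemma}
\begin{proof}
Put $\Lambda=\log|\X|$, so that $p^{1-o(1)}\le\Lambda\le p\log n$. By Hoeffding's inequality, each of the events $\tu\bx>y\sigma$ and $\tu\bx<-y\sigma$ has probability at most $e^{-2y^2}$ for $y\ge0$.

For the lower bound, fix balanced fine parts. Each $\bx$ has $|\tw^i\bx|\le\sigma$ in at least $N/2$ scenarios. Its objective value is thus below $\mu-\lambda\sigma$ with probability at most $e^{-(\lambda-1)^2N}$. A union bound applies with $\lambda=1+\log p+\sqrt{\Lambda/N}$.

For the upper bound, let $h=\lfloor\Lambda/(8\log(n+1))\rfloor$. At most $(n+1)^{2h}\le e^{\Lambda/4}$ solutions lie within distance $h$ of a given one. So the uniform measure on any set of at least $e^{\Lambda/2}$ solutions is $h$-spread. Take $D$ from Lemma~\ref{le:low} with $L=\log p$, and choose $\kappa\ge2$ with $\kappa^2=o(\log p)$ and
\[ 2(D+1)N\big(e^{-2(\kappa-1)^2}+e^{-r^2/2}\big)\le\Lambda/4 . \]
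Let $S_i$ be the set of solutions that cost at most $\mu+\kappa\sigma$ in each of the first $i$ scenarios. Let $g_i=1-|S_i|/|S_{i-1}|$, with $g_i=0$ if $S_{i-1}$ is empty, and put
\[ \ell_i=\min\{-\log(1-g_i),\,D+1\}\le2(D+1)g_i . \]
Given the earlier scenarios, the mean of $g_i$ is at most $e^{-2(\kappa-1)^2}+e^{-r^2/2}$. By Azuma's inequality, $\sum_i\ell_i\le\Lambda/2$ w.o.p. By Lemma~\ref{le:low} and typicality of $\bw^i$, it also holds w.o.p.\ for all $i$ that $|S_{i-1}|\ge e^{\Lambda/2}$ implies $1-g_i\ge e^{-D}-e^{-r}\ge e^{-D-1}$. On these events, induction gives $\log|S_i|=\Lambda-\sum_{j\le i}\ell_j\ge\Lambda/2$. In particular, $S_N$ is not empty.
\end{proof}

We fix these values of $\lambda$ and $\kappa$, and call $\tau$ \emph{admissible} if $\mu-(\lambda+1)\sigma\le\tau\le\mu+(\kappa+1)\sigma$. The following estimates for sums are proved in Appendix~\ref{app:sums}.

\begin{lemma}\label{le:sums}
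Let $Y$ be a sum of $m$ independent uniform variables on $\{0,\ldots,Q-1\}$.
\begin{enumerate}
\item[(a)] There is $\rho$ with $p^{-o(1)}/\sigma\le\rho\le1$ such that, for all $p/2\le m\le p$, $\tau\le\E Y+(\kappa+3)\sigma$ and $\zeta\ge1$,
\[ \Pr(Y\le\tau-\zeta)\le e^{-\rho\zeta}\Pr(Y\le\tau). \]
\item[(b)] If $m=p$ and $j$ is an integer with $|j-\E Y|\le p$, then $\Pr(Y=j+1)/\Pr(Y=j)$ lies between $e^{-8/Q}$ and $e^{8/Q}$.
\end{enumerate}
\end{lemma}

\subsection{Monotonicity}\label{sec:mono}

Let $\xi$ be a sum of $r$ independent uniform variables on $[-1/2,1/2]$. The \emph{hard cutoff} at $\tau$ is the indicator function of $y\le\tau$. The \emph{soft cutoff} at $\tau$ is the function $y\mapsto\Pr(y\le\tau+\xi)$. Conditioning on all summands but one shows that
\begin{equation}\label{eq:floor}
\E\lfloor\eta+1/2+\xi\rfloor=\eta\qquad\forall\eta\in\R .
\end{equation}
Given one cutoff $\psi_i$ for each scenario and a set $\Y\subseteq\X$, we define weights and a \emph{count} by
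\[ \omega(\bx)=\prod_i\psi_i(\bc^i\bx)\in[0,1],\qquad Z=\sum_{\bx\in\Y}\omega(\bx). \]
If $Z>0$, we call $\omega/Z$ the \emph{measure of the count}.

The count cannot increase when a cost coefficient increases. We combine this with Efron's theorem \cite{Efr65}: if $u_1,\ldots,u_m$ are independent integer variables with log-concave mass functions and $g$ is nondecreasing in each argument, then $\E[g(u_1,\ldots,u_m)\mid\sum_ku_k=y]$ is nondecreasing in $y$. (For integer variables, this follows by induction. By log-concavity, the conditional laws of $u_m$ and of $u_1+\ldots+u_{m-1}$ both increase stochastically with $y$, so neither variable decreases under the quantile coupling.)

\begin{lemma}\label{le:mono}
Condition on all fine parts and on the coarse entries of some set of items. Let $\Y$ and the cutoffs $\psi_i$ be fixed. Let $\bx\in\Y$ and $Y_i=\bc^i\bx$. Suppose that functions $\psi_i'\ge0$ and numbers $\theta_i\ge0$ satisfy
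\begin{equation}\label{eq:dom}
\E\big[\psi_i'(Y_i)\,1_{Y_i\ge y}\big]\le\theta_i\,\E\big[\psi_i(Y_i)\,1_{Y_i\ge y}\big]\qquad\forall y\in\R .
\end{equation}
Then
\[ \E\,\frac{\prod_i\psi_i'(Y_i)}{1+Z}\le\Big(\prod_i\theta_i\Big)\,\E\,\frac{\omega(\bx)}{1+Z}. \]
If $\psi_i'=\psi_ig_i$ with $g_i\ge0$ nonincreasing, then \eqref{eq:dom} follows from $\E\psi_i'(Y_i)\le\theta_i\E\psi_i(Y_i)$.
\end{lemma}
\begin{proof}
The $Y_i$ are independent. Let $G(\pmb y)=\E[1/(1+Z)\mid Y_i=y_i\ \forall i]$. By Efron's theorem, applied to the remaining random entries of $\bu^i$ on the items of $\bx$, the function $G$ is nondecreasing in each $y_i$. As a function of $y_i$ on its finite range, it is therefore a nonnegative combination of indicators $1_{y_i\ge y}$. So \eqref{eq:dom} allows us to replace $\psi_i'$ by $\theta_i\psi_i$ in $\E[G(Y_1,Y_2,\ldots)\prod_i\psi_i'(Y_i)]$, one index at a time.

For the last claim, weight the law of $Y_i$ by $\psi_i$. Under this measure, the average of $g_i$ over $\{Y_i\ge y\}$ is at most its overall average.
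\end{proof}

The lemma is useful because $\sum_{\bx\in\Y}\omega(\bx)/(1+Z)\le1$, whatever the size of $Z$.

\subsection{Distances between Good Solutions}\label{sec:dist}

A good solution is close to the bound in many scenarios, and a small change is likely to violate one of them. For perceptron models, this effect was predicted in \cite{KM89} and proved in the two-sided case in \cite{PX21,ALS21}. The form that we need follows from Lemma~\ref{le:mono}.

\begin{lemma}\label{le:spread}
There is $h=p^{1-o(1)}$ with the following property. Take $N-1$ independent scenarios, each structured or free. Fix $\Y\subseteq\X$ and hard or soft cutoffs at admissible points. Then w.o.p.\ either $Z<e^K$, or the measure of the count is $h$-spread.
\end{lemma}
\begin{proof}
Put $B=\rho QN/750\ge p^{1/2-o(1)}$. Choose an integer $h=p^{1-o(1)}$ with $h\le p/2$, $h\log n=o(N)$ and $4\sqrt h\log n\le B$.

Consider $\bz=\bz^+-\bz^-$, where $\bz^+$ and $\bz^-$ are binary vectors with disjoint supports of size $j\in[h]$. We say that scenario $i$ \emph{penalizes} $\bz$ if
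\[ \tu^i\bz^+\ge Q\sqrt j/8\qquad\text{and}\qquad-Q\sqrt j\le\tu^i\bz^-\le0 . \]
The two sums are independent and symmetric. Each has variance $j(Q^2-1)/12$ and a fourth moment of at most three times the squared variance. By the inequalities of Paley--Zygmund and Chebyshev, the probability of penalizing is at least $\frac3{32}\cdot\frac{11}{24}>\frac1{25}$. Let $E_{\bz}$ be the event that the fine parts are balanced and at least $N/30$ scenarios penalize $\bz$. There are at most $n^{2j}$ vectors $\bz$ for each $j$, and $h\log n=o(N)$. By Hoeffding's inequality, all $E_{\bz}$ hold simultaneously w.o.p.

Now fix $\bz$. Condition on the fine parts and on the coarse entries in the support of $\bz$, and assume that they satisfy $E_{\bz}$. Let $\bx$ and $\bx+\bz$ belong to $\Y$. The numbers $\zeta_i=\bc^i\bz=\tu^i\bz+\tw^i\bz$ are now fixed, and with $Y_i=\bc^i\bx$,
\[ \omega(\bx)\,\omega(\bx+\bz)=\prod_i\psi_i(Y_i)\,\psi_i(Y_i+\zeta_i). \]
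At least $N/30-2N/100=N/75$ scenarios penalize $\bz$ and have both $|\tw^i\bz|\le r\sqrt{2j}$ and $|\tw^i\bx|\le r\sqrt p$. In each of them $\zeta_i\ge Q\sqrt j/10$, and $Y_i$ is a constant plus a sum of $p-j$ coarse entries, with mean at least $\mu-\sigma$. Lemma~\ref{le:sums}(a), applied for each value of $\xi$ if the cutoff is soft, gives
\[ \E\big[\psi_i(Y_i)\psi_i(Y_i+\zeta_i)\big]\le\E\psi_i(Y_i+\zeta_i)\le e^{-\rho Q\sqrt j/10}\,\E\psi_i(Y_i). \]
We apply Lemma~\ref{le:mono} with $g_i(y)=\psi_i(y+\zeta_i)$, using $\theta_i=1$ for all other scenarios. Summing over $\bx$ and then over $\bz$ yields
\[ \E\sum_{\bz}1_{E_{\bz}}\sum_{\bx:\ \bx,\bx+\bz\in\Y}\frac{\omega(\bx)\omega(\bx+\bz)}{1+Z}\le\sum_{j\in[h]}n^{2j}e^{-B\sqrt j}\le he^{-B/2}. \]
So w.o.p.\ the pairs with $1\le\dist(\bx,\bx')\le h$ have total weight $\sum\omega(\bx)\omega(\bx')\le1+Z$. The pairs with $\bx=\bx'$ contribute at most $Z$. If $Z\ge e^K$, then $(1+2Z)/Z^2\le e^{-r}$.
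\end{proof}

From now on, \emph{spread} means $h$-spread for this value of $h$.

\subsection{Adding a Scenario}\label{sec:add}

If $\nu$ is the measure of a count, then adding a scenario $\bu+\bw$ with a soft cutoff at $\tau$ multiplies the count by
\[ f_{\bu,\bw}(\tau)=\sum_{\bx}\nu(\bx)\,\Pr\nolimits_\xi\big((\bu+\bw)\bx\le\tau+\xi\big). \]
For spread $\nu$, the sharp edge of a cutoff averages out in such a sum. This is expressed in the next lemma, which is proved in Appendix~\ref{app:fourier}.

\begin{lemma}\label{le:fourier}
Let $\psi$ be the soft cutoff at $0$ and $\mathbb D=\R$, or let $\psi$ be the hard cutoff at $0$ and $\mathbb D=\Z$. There is a smooth function $\psi^\sharp$ on $\R$ whose $j$th derivative is bounded by $A(2r/\sigma)^j$ for all $j\ge0$, with an absolute constant $A$, such that
\[ \E_{\bu}\Big(\sum_{\bx}\nu(\bx)\,(\psi-\psi^\sharp)\big(\bu\bx+a(\bx)\big)\Big)^2=O(e^{-r}) \]
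for every spread measure $\nu$ and every function $a$ from its support to $\mathbb D$.
\end{lemma}

As $f_{\bu,\bw}(\tau)$ can be very small, we need relative estimates. We get them from Markov's inequality for polynomials: a polynomial $P$ of degree at most $r$ on an interval $I$ satisfies $\max_I|P'|\le2r^2\max_I|P|/|I|$.

\begin{lemma}\label{le:smooth}
Let $\nu$ be spread, let $\bw$ be a fixed vector that is typical for $\nu$, and let $\tau$ be admissible. Then w.o.p.\ over $\bu$, the function $f=f_{\bu,\bw}$ has the following properties.
\begin{enumerate}
\item[(a)] We have $f(\tau)\ge e^{-\sqrt r}$, and for all $|\zeta|\le r\sqrt p$,
\[ f(\tau+\zeta)=\big(1+O(r^2|\zeta|/\sigma+e^{-r/5})\big)f(\tau). \]
\item[(b)] If $\bw\bx\in\tau-1/2+\Z$ for all $\bx$ in the support of $\nu$, then
\[ \nu\big((\bu+\bw)\bx\le\tau-1/2\big)=\big(1+O(r^6/\sigma^2)\big)f(\tau). \]
\end{enumerate}
\end{lemma}
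\begin{proof}
For (a), put $g=f$, $\tau_0=\tau$ and $\mathbb D=\R$. For (b), put $g(y)=\nu((\bu+\bw)\bx\le y)$, $\tau_0=\tau-1/2$ and $\mathbb D=\Z$. In both cases $g$ is nondecreasing. Lemma~\ref{le:low} with $L=\lambda+3$ shows that $g(\tau_0)\ge e^{-D}-e^{-r}\ge e^{-\sqrt r}$ w.o.p.

Let $I$ be the interval of length $\sigma/20$ with right endpoint $\tau_1=\tau_0+\lceil r\sqrt p\rceil$, and let $I'=I\cap(\tau_0+\mathbb D)$. Put $g^\sharp(y)=\sum_{\bx}\nu(\bx)\psi^\sharp((\bu+\bw)\bx-y)$. For each $y\in I'$, Lemma~\ref{le:fourier} gives $|g(y)-g^\sharp(y)|\le e^{-r/4}$, except with probability $O(e^{-r/2})$. In case (b), we take a union bound over $I'$. In case (a), both functions are 1-Lipschitz, and we take a union bound over a net of spacing $e^{-r/4}$. So w.o.p.\ $|g-g^\sharp|=O(e^{-r/4})$ on all of $I'$.

Let $P$ be the Taylor polynomial of $g^\sharp$ of degree $r$ at $\tau_1$. Its error on $I$ is at most $A(r/10)^{r+1}/(r+1)!=O(e^{-r})$. Hence $|g-P|=O(e^{-r/4})$ on $I'$. With $M=\max_I|P|$, we have
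\begin{equation}\label{eq:markov}
\max_I|P'|\le40r^2M/\sigma,\qquad\max_I|P''|\le(40r^2/\sigma)^2M .
\end{equation}
Every point of $I$ is within distance 1 of $I'$. Monotonicity of $g$ and two applications of \eqref{eq:markov} give
\[ M\le g(\tau_1)+O\big(e^{-r/4}+r^2M/\sigma\big)\le g(\tau_0)+O\big(e^{-r/4}+r^3\sqrt p\,M/\sigma\big). \]
As $r^3\sqrt p/\sigma=r^{-3}$, it follows that $M\le2g(\tau_0)$. The bound on $P'$ now proves (a).

In case (b), we have $f(\tau)=\E\,g(\tau_0+J)$ with $J=\lfloor1/2+\xi\rfloor$. Here $|J|\le r$, and $\E J=0$ by \eqref{eq:floor}. Thus $|f(\tau)-g(\tau_0)|\le r^2\max_I|P''|+O(e^{-r/4})=O(r^6/\sigma^2)\,g(\tau_0)$.
\end{proof}

\section{The Gap in the Optimal Value}\label{sec:gap}

We now prove Theorem~\ref{th:gap}. Fix $\phi$ and a point $t\in\Gamma$ with $\mu-\lambda\sigma-1\le t\le\mu+\kappa\sigma$. The matrix $\bH$ is uniform among the good matrices, and all scenarios are structured unless we say otherwise. We compare two counts:
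\begin{itemize}
\item $Z^1$ is the count of $\X$, with all cutoffs soft at $\tau^1=t+1/2+2\delta$.
\item $Z^0$ is the count of $\X_{\pmb0}$, with all cutoffs soft at $\tau^0=t+1/2$.
\end{itemize}
The three lemmas below lead from a solution of value at most $t+\delta$ to a large $Z^1$, then to a large $Z^0$, and finally to a solution of value at most $t$.

\subsection{From One Solution to Many}

\begin{lemma}\label{le:step1}
The following holds w.o.p. If some $\bx\in\X\setminus\X_{\pmb0}$ has objective value at most $t+\delta$, then $Z^1\ge e^{3K}$.
\end{lemma}
\begin{proof}
For $\bs\ne\pmb0$, let $\tau_i$ be the largest point of $\Gamma+\bb^i\bs/q$ that is at most $t+\delta$. By \eqref{eq:grid}, a solution $\bx\in\X_{\bs}$ has value at most $t+\delta$ if and only if $\bc^i\bx\le\tau_i$ for all $i$. Put $\eta_i=t+2\delta-\tau_i\in[\delta,1+\delta)$. The $\bb^i\bs$ are independent and uniform in $\Z_q$. So at least $N/2$ indices have $\eta_i\ge1/4$, except with probability $e^{-\Omega(N)}$. As $d\log q=o(N)$, this holds w.o.p.\ for all $\bs\neq\pmb0$. We fix $\bH$ and vectors $\bb^i$ for which this is true and the fine parts are balanced.

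Let $\bx\in\X_{\bs}$ and $Y_i=\bc^i\bx\in\tau_i+\Z$. We verify \eqref{eq:dom}, where $\psi_i'$ is the hard cutoff at $\tau_i$ and $\psi_i$ is the soft cutoff at $\tau^1$. For $y>\tau_i$, the left-hand side is zero. For $y\le\tau_i$, define
\[ \Phi(j)=\Pr(y\le Y_i\le\tau_i+j),\qquad\pi=\Pr(Y_i=\tau_i),\qquad J=\lfloor\eta_i+1/2+\xi\rfloor . \]
The two expectations in \eqref{eq:dom} are then $\Phi(0)$ and $\E\Phi(J)$. Since $|\tw^i\bx|\le p/2$, we have $|\tau_i-\E Y_i|\le p/2+o(p)$. By Lemma~\ref{le:sums}(b), the probabilities $\Pr(Y_i=\tau_i+j)$ with $|j|\le r$ differ from $\pi$ by at most $9r\pi/Q$. Therefore
\[ \Phi(j)\ge\Phi(0)+j\pi-9r^2\pi/Q\qquad\text{for }|j|\le r . \]
We have $|J|\le r$, $\E J=\eta_i$ and $9r^2/Q\le\delta/2\le\eta_i/2$. This gives
\[ \E\Phi(J)\ge\Phi(0)+\eta_i\pi/2 . \]
So \eqref{eq:dom} always holds with $\theta_i=1$. Moreover, at least $N/3$ indices have both $\eta_i\ge1/4$ and $|\tw^i\bx|\le r\sqrt p$. For these, Lemma~\ref{le:sums}(a) gives $\pi\ge(1-e^{-\rho})\Pr(Y_i\le\tau_i)\ge\rho\Phi(0)/2$, and we can take $\theta_i=(1+\rho/16)^{-1}$.

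Let $Z'$ be the number of solutions outside $\X_{\pmb0}$ with value at most $t+\delta$. We apply Lemma~\ref{le:mono} with $\Y=\X$ and sum over all $\bx\notin\X_{\pmb0}$. This gives $\E[Z'/(1+Z^1)]\le e^{-\Omega(\rho N)}$, and hence
\[ \Pr\big(Z'\ge1,\ Z^1<e^{3K}\big)\le(1+e^{3K})\,e^{-\Omega(\rho N)} . \]
The right-hand side is negligible, because $\rho N\ge K\sqrt r\,p^{-o(1)}$.
\end{proof}

\subsection{Reaching the Hidden Class}

If the costs were independent of $\bH$, the class $\X_{\pmb0}$ would receive its fair share of a large count. To remove the dependence, we exchange one scenario at a time, as in Lindeberg's method. In each step we use smoothing and a Taylor expansion to exploit limited independence, an approach known from \cite{DKN10}.

\begin{lemma}\label{le:step2}
The event that $Z^1\ge e^{3K}$ and $Z^0\le e^K$ has negligible probability.
\end{lemma}
\begin{proof}
Fix a smooth function $S:\R\to[0,1]$ that is $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$, and let $S(-\infty)=0$. It suffices to show that
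\[ \Psi=S(\log Z^1-3K)\,\big(1-S(\log Z^0-K-1)\big) \]
has negligible expectation.

\emph{Free scenarios.} First let all scenarios be free. If $\Psi>0$, then $Z^1\ge e^{3K-1}$. We lower the cutoffs in $Z^1$ from $\tau^1$ to $\tau^0$, one at a time. By Lemmas~\ref{le:spread} and~\ref{le:smooth}(a), the following holds w.o.p.\ for all $i$: if the count without scenario $i$ is at least $e^K$, then step $i$ changes the count by a factor $1-O(\delta r^2/\sigma)$. Omitting a scenario does not decrease a count, and $N\delta r^2/\sigma\le Kp^{o(1)}/\sqrt r=o(K)$. By induction, $Z^1\ge e^{3K-1}$ implies that the final count $Z$, taken over $\X$ with cutoffs at $\tau^0$, is at least $e^{2K}$.

The weights in $Z$ are independent of $\bH$. If $\bH$ is uniform among all matrices, the events $\bH\bx=\pmb0$ have probability $q^{-d}$. They are pairwise independent, since two distinct solutions are linearly independent over $\Z_q$. Given costs with $Z\ge e^{2K}$, the count $Z^0$ thus has mean $q^{-d}Z\ge e^{3K/2}$, and its variance is at most its mean. So $Z^0\ge e^{K+1}$ w.o.p., and this remains true if we condition on $\bH$ being good. Hence $\E\Psi$ is negligible for free scenarios.

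\emph{Exchanging one scenario.} Fix a good $\bH$ and an even constant $m$. We show that changing one scenario from free to structured changes $\E\Psi$ by $O(r^{-3m})$, whatever the types of the other scenarios are. Implied constants may depend on $m$. As there are $N$ steps and $m$ is arbitrary, this proves the lemma.

Condition on the other scenarios, and let $\hat Z^0$ and $\hat Z^1$ be the two counts for these scenarios alone. If $\hat Z^\ell<e^K$, then the corresponding factor of $\Psi$ does not depend on the new scenario, and we leave the index $\ell$ out of what follows. Otherwise we may assume, by Lemma~\ref{le:spread}, that the measure $\nu^\ell$ of $\hat Z^\ell$ is spread. With the new scenario $\bu+\bw$, we have
\[ Z^\ell=\hat Z^\ell f^\ell,\qquad f^\ell=f_{\bu,\bw}(\tau^\ell), \]
where $f$ is formed with $\nu^\ell$. Let $\bar f^\ell$ be the value of $f^\ell$ for $\bw=\bar w\pmb1$. It depends only on $\bu$.

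Let $\mathcal G$ be the event that $\bu$ satisfies Lemma~\ref{le:smooth}(a) with $\nu^\ell$, $\bar w\pmb1$ and $\tau^\ell$ for each $\ell$. It holds w.o.p. If $\bw$ is typical for $\nu^\ell$, then
\[ f_{\bu,\bar w\pmb1}(\tau^\ell-r\sqrt p)-e^{-r}\le f^\ell\le f_{\bu,\bar w\pmb1}(\tau^\ell+r\sqrt p)+e^{-r}. \]
On $\mathcal G$, the relative change $y_\ell=f^\ell/\bar f^\ell-1$ is therefore $O(r^{-3})$ for typical $\bw$, and it is at most $e^{\sqrt r}$ in absolute value for all $\bw$. As a function of the $y_\ell\in[-1/2,1/2]$, the quantity $\Psi$ has bounded derivatives up to order $m$. Let $T_{\bu}$ be its Taylor polynomial of degree $m-1$ at zero. For both types of scenario and all $\bu\in\mathcal G$,
\begin{equation}\label{eq:taylor}
\E_{\bw}|\Psi-T_{\bu}|=O\big(r^{-3m}+e^{m\sqrt r}e^{-r^2/4}\big)=O(r^{-3m}).
\end{equation}
Note that $T_{\bu}$ is a polynomial of degree less than $m$ in the $f^\ell$. Its coefficients are $O(e^{m\sqrt r})$ and do not depend on $\bw$.

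It remains to compare moments of the $f^\ell$. In the sum that defines $f^\ell$, replace the soft cutoff by $\psi^\sharp$. By Lemma~\ref{le:fourier}, applied for each $\bw$, the change has second moment $O(e^{-r})$ over $(\bu,\bw)$. As it is bounded, its $L^m$ norm is $O(e^{-r/m})$. Next, replace each term $\psi^\sharp(\bu\bx+p\bar w-\tau^\ell+\tw\bx)$ by its Taylor polynomial of degree $r-1$ in $\tw\bx$. The remainder is at most $A(2r|\tw\bx|/\sigma)^r$. Since $mr\le d/2$, inequality \eqref{eq:mom} bounds its $L^m$ norm by $A(r\sqrt{mr}/Q)^r\le e^{-r}$. We obtain a polynomial $P^\ell_{\bu}(\bw)$ of degree less than $r$ such that
\[ \|f^\ell-P^\ell_{\bu}(\bw)\|_{L^m}=O(e^{-r/m}) \]
for both types of scenario. By H\"older's inequality and $0\le f^\ell\le1$, a product of at most $m$ factors $f^\ell$ differs from the corresponding product of polynomials by $O(e^{-r/m})$ in $L^1$. The latter product has degree at most $mr\le d/2$ in $\bw$. For each $\bu$, its expectation is thus the same for free and for structured $\bw$. So the two expectations of $1_{\mathcal G}T_{\bu}$ differ by $O(e^{m\sqrt r-r/m})$, which is negligible. Together with \eqref{eq:taylor}, this proves the claim.
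\end{proof}

\subsection{Returning to the Grid}

\begin{lemma}\label{le:step3}
The following holds w.o.p. If $Z^0>e^K$, then some $\bx\in\X_{\pmb0}$ has objective value at most $t$.
\end{lemma}
\begin{proof}
In the count $Z^0$, replace the soft cutoffs at $t+1/2$ by hard cutoffs at $t$, one at a time. The last line of the proof of Lemma~\ref{le:spread} shows that its conclusion also holds with $e^K/2$ in place of $e^K$. By \eqref{eq:grid}, we have $\bw^i\bx\in t+\Z$ on $\X_{\pmb0}$, so Lemma~\ref{le:smooth}(b) applies. Hence the following holds w.o.p.\ for all $i$: if the count without scenario $i$ is at least $e^K/2$, then step $i$ changes the count by a factor $1+O(r^6/\sigma^2)$. We have $Nr^6/\sigma^2\le p^{o(1)}r^{-6}=o(1)$. By induction, a count that starts above $e^K$ stays above $e^K/2$. The final count is the number of solutions in $\X_{\pmb0}$ with value at most $t$.
\end{proof}

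\begin{proof}[Proof of Theorem~\ref{th:gap}]
The matrix $\bH$ is good w.o.p. By Lemma~\ref{le:range}, only the polynomially many $t\in\Gamma$ considered in this section matter. We may assume that the events of Lemmas~\ref{le:step1} and~\ref{le:step3} occur, and that the event of Lemma~\ref{le:step2} does not occur, for all these $t$. Suppose that $\OPT\in(t,t+\delta]$. Solutions in $\X_{\pmb0}$ have their values in $\Gamma$, so an optimal solution lies outside $\X_{\pmb0}$. Then $Z^1\ge e^{3K}$, hence $Z^0>e^K$, and hence $\OPT\le t$. This is a contradiction.
\end{proof}

\section{Hardness of Uniform Instances}\label{sec:red}

In a uniform instance, the optimal value is unrelated to $\Gamma$. An algorithm that is never wrong can therefore be used to tell the two generators apart.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that $\mathcal A$ returns a number with probability at least $p^{-a_0}$ for some constant $a_0$ and infinitely many $p$. Let $\varepsilon=\min\{\gamma/10,1/20\}$, so that $Qp^{-\gamma}=o(\delta)$. Take $q$ and the error distribution from Assumption~\ref{as:lwe} for $d=r^2$ and a large constant $a$, and put $\beta=d^{-a}\ge1/q$. The numbers $p$, $n$, $N$ and $1/\delta$ are bounded by polynomials in $d$ that do not depend on $a$. In particular, we may assume $q\ge3n$ and $p\beta=o(\delta)$.

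By a hybrid argument over the rows, it suffices to distinguish a uniform matrix $\pmb M\in\Z_q^{N\times n}$ from one with rows $\bb^i\bH+\pmb e^i$. Given $\pmb M$, we proceed as follows.
\begin{enumerate}
\item Draw $\phi$ and the coarse parts $\bu^i$, and put $c^i_k=u^i_k+((M_{ik}+\phi)\bmod q)/q$.
\item Draw independent uniform $j_{ik}\in\{0,\ldots,C\}$, and run $\mathcal A$ on the costs
\[ \hat c^i_k=\left\lfloor\frac{(C+1)\,q\,c^i_k+j_{ik}}{qQ}\right\rfloor\in\{0,\ldots,C\}. \]
\item Accept if $\mathcal A$ returns a number $v$ and $v'=vQ/(C+1)$ lies in $\Gamma+[\delta/4,3\delta/4]$.
\end{enumerate}

Let $\pmb M$ be uniform. Then the numerators in Step~2 are independent and uniform on $\{0,\ldots,(C+1)qQ-1\}$, and they are independent of $\phi$. So $\mathcal A$ receives a uniform instance, and its answer is independent of $\phi$. As $q>p$ is prime, $p\phi$ is uniform in $\Z_q$. Given that $\mathcal A$ answers, we accept with probability at least $\delta/2-1/q\ge\delta/3$. For infinitely many $p$, the acceptance probability is therefore at least $\delta p^{-a_0}/3$.

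Now let $\pmb M$ have rows $\bb^i\bH+\pmb e^i$. Without the errors $\pmb e^i$, Step~1 would produce an instance of \eqref{eq:gen}. Let $\OPT_0$ be its optimal value. Each entry of $\bb^i\bH+\phi\pmb1$ is uniform in $\Z_q$. So, except with probability $4Nn\beta$, no error causes a wrap-around modulo $q$, and then each coefficient is changed by at most $\beta$. Furthermore, $|\hat c^i_kQ/(C+1)-c^i_k|\le Q/(C+1)+1/q$. Since $\mathcal A$ is never wrong, any answer then satisfies
\[ |v'-\OPT_0|\le Qp^{-\gamma}+p\Big(\frac{Q}{C+1}+\frac1q+\beta\Big)\le2Qp^{-\gamma}+2p\beta<\frac\delta4 . \]
Acceptance thus implies $\OPT_0\in\Gamma+(0,\delta)$. By Theorem~\ref{th:gap}, we accept with probability at most $4Nn\beta$ plus a negligible term, for every $p$.

Finally, a distinguisher that is given only the dimension $d$ picks $p$ uniformly among the polynomially many values with $r^2=d$, and uses as many rows and columns as it needs. For infinitely many $d$, it accepts a uniform matrix with a probability that is at least an inverse polynomial not depending on $a$. If $a$ is large enough, this is more than twice the acceptance probability in the other case. This contradicts Assumption~\ref{as:lwe}.
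\end{proof}

The reduction calls $\mathcal A$ only once. If Assumption~\ref{as:lwe} holds against running time $2^{d^c}$ for some fixed $c>0$, the same proof therefore gives Theorem~\ref{th:main} for algorithms with running time $2^{p^{\varepsilon c}}$.

\section{Conclusions}\label{sec:concl}

Uniform instances are the usual baseline in robust combinatorial optimization, and solvers handle small ones well. We have shown that, under LWE, they are nevertheless asymptotically hard for every exact solver, provided that $N=p^{1+o(1)}$ and $C\ge p^{1+\gamma}$. The same generator works for every problem with solutions of a common size $p$, polynomially many items and at least $\exp(p^{1-o(1)})$ solutions. In this setting, modifying the instances as in \cite{GM20} is not needed to obtain superpolynomial running times. It can still be valuable for small instances, about which our asymptotic estimates say nothing.

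Three restrictions remain. First, the cost range must grow, because the hidden grid is stored in the low-order digits of the costs. The fixed value $C=100$ used in \cite{GM20} is not covered. Second, we do not treat numbers of scenarios that are polynomially smaller or larger than $p$. Third, the reduction relies on the solver being correct on instances from \eqref{eq:gen} after perturbation and rounding. It does not exclude a heuristic that usually finds an optimal solution of a uniform instance without being able to guarantee this. Whether such heuristics exist is a natural question for further research.

\appendix

\section{Sums of Uniform Costs}\label{app:sums}

\begin{proof}[Proof of Lemma~\ref{le:sums}]
The mass function $\pi$ of $Y$ is symmetric and log-concave, as it is a convolution of such sequences. Its distribution function $F$ is then log-concave on the integers as well.

(a) Let $j_1=\lceil\E Y+(\kappa+3)\sigma\rceil$ and $j_2=j_1+\lceil\sigma\rceil$. The standard deviation of $Y$ lies between $\sigma/5$ and $\sigma/3$. By the Berry--Esseen theorem,
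\[ \log F(j_2)-\log F(j_1)\ge F(j_2)-F(j_1)\ge e^{-O(\kappa^2)}-O(p^{-1/2})\ge p^{-o(1)}, \]
uniformly in $m$. Let $2\rho$ be this lower bound divided by $\lceil\sigma\rceil$. By log-concavity, $F(j-1)\le e^{-2\rho}F(j)$ for all integers $j\le j_1$. The claim follows from $\lfloor\tau\rfloor-\lfloor\tau-\zeta\rfloor\ge\lfloor\zeta\rfloor\ge\zeta/2$.

(b) All summands are at least 6 with probability $(1-6/Q)^p\ge e^{-7p/Q}$. Given this event, $Y$ is symmetric about $\E Y+3p$. Hence $\Pr(Y\ge\E Y+3p)\ge e^{-7p/Q}/2$. As $\pi$ is symmetric and unimodal, and $Y$ takes at most $pQ$ values,
\[ 1\ge\pi(j)\ge\frac{e^{-7p/Q}}{2pQ}\ge e^{-8p/Q}\qquad\text{for }|j-\E Y|\le3p . \]
For $|j-\E Y|\le p$, log-concavity now gives
\[ -\frac8Q\le\frac1p\log\frac{\pi(j+p)}{\pi(j)}\le\log\frac{\pi(j+1)}{\pi(j)}\le\frac1p\log\frac{\pi(j)}{\pi(j-p)}\le\frac8Q.\qedhere \]
\end{proof}

\section{Smoothing the Cutoffs}\label{app:fourier}

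\begin{proof}[Proof of Lemma~\ref{le:fourier}]
Fix an even Schwartz function $V$ whose Fourier transform $\hat V(\alpha)=\int V(y)e^{\mathrm i\alpha y}\,dy$ has values in $[0,1]$, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$. Put $\alpha_0=r/\sigma$ and $V_0(y)=\alpha_0V(\alpha_0y)$. Define
\[ \psi^\sharp(y)=\int\psi(z)V_0(y-z)\,dz\quad\text{if }\mathbb D=\R,\qquad\psi^\sharp(y)=\sum_{z\in\Z}\psi(z)V_0(y-z)\quad\text{if }\mathbb D=\Z . \]
In both cases, $\psi^\sharp$ is bounded by an absolute constant $A$, and its Fourier transform is supported in $[-2\alpha_0,2\alpha_0]$. By Bernstein's inequality, each differentiation of such a function increases the supremum norm by a factor of at most $2\alpha_0$. This gives the bounds on the derivatives.

Let $Y$ be a sum of at least $h$ coarse entries. We claim that
\begin{equation}\label{eq:one}
\big|\E(\psi-\psi^\sharp)(y+Y)\big|\le e^{-r}\qquad\forall y\in\mathbb D .
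\end{equation}
Write $\|\alpha\|$ for the distance from $\alpha$ to $2\pi\Z$. The characteristic function of one coarse entry has modulus
\[ R(\alpha)=\left|\frac{\sin(Q\alpha/2)}{Q\sin(\alpha/2)}\right|\le\exp\big(-c\min\{1,Q^2\|\alpha\|^2\}\big) \]
for a constant $c>0$. For $\|\alpha\|\ge\alpha_0$, this implies $R(\alpha)^h\le\exp(-cr^2h/p)\le e^{-2r}$.

In the soft case, the expectation in \eqref{eq:one} is $(F-F*V_0)(-y)$, where $F$ is the distribution function of $Y-\xi$. By Fourier inversion, its absolute value is at most
\[ \frac1{2\pi}\int_{|\alpha|\ge\alpha_0}R(\alpha)^h\left|\frac{\sin(\alpha/2)}{\alpha/2}\right|^r\frac{d\alpha}{|\alpha|}. \]
The part with $\|\alpha\|\ge\alpha_0$ contributes $O(e^{-2r}\log p)$. On the remaining part, $|\alpha|\ge\pi$ and the quotient is at most $\alpha_0/|\alpha|$, so it contributes $O(\alpha_0^r)$.

In the hard case, Poisson summation gives $\sum_{z\in\Z}V_0(z)e^{\mathrm i\alpha z}=\hat V(\alpha/\alpha_0)$ for $|\alpha|\le\pi$. The same argument with the distribution function of $Y$ and Fourier series gives the bound
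\[ \frac1{2\pi}\int_{\alpha_0\le|\alpha|\le\pi}\frac{R(\alpha)^h}{|1-e^{\mathrm i\alpha}|}\,d\alpha=O(e^{-2r}\log p). \]
This proves \eqref{eq:one}.

Now expand the square in the statement of the lemma as a sum over pairs $\bx,\bx'$. Since $\nu$ is spread and $\psi-\psi^\sharp$ is bounded, the pairs with $\dist(\bx,\bx')\le h$ contribute $O(e^{-r})$. For any other pair, condition on all coarse entries except those of the items that are in $\bx$ but not in $\bx'$. The factor for $\bx'$ is then a bounded constant, and \eqref{eq:one} applies to the factor for $\bx$. So these pairs also contribute $O(e^{-r})$.
\end{proof}

\end{document}
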